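\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumptions}{Assumptions}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\bA}{\mathbf A}\newcommand{\bE}{\mathbf E}
\newcommand{\bF}{\mathbf F}\newcommand{\bG}{\mathbf G}
\newcommand{\bI}{\mathbf I}\newcommand{\bO}{\mathbf O}
\newcommand{\bP}{\mathbf P}\newcommand{\bS}{\mathbf S}
\newcommand{\bU}{\mathbf U}\newcommand{\bV}{\mathbf V}
\newcommand{\bX}{\mathbf X}\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\cK}{\mathcal K}
\newcommand{\trunc}[1]{[\![#1]\!]}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\orth}{orth}

\title{Asymptotically optimal stage counts for robust basis-update \& Galerkin
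integrators with Lipschitz right-hand sides}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-order basis-update \& Galerkin (BUG) integrators generate their bases from
the stages of an explicit Runge--Kutta method and then solve a small Galerkin
equation by any suitable method. Their robust error bound is stated for a
bounded Lipschitz right-hand side with a small normal component and a smooth
exact solution. We show that, under these assumptions, order $p$ costs
$(\frac14+o(1))p^2$ stages. The lower bound holds for every deterministic
one-step method that accesses the right-hand side through products with thin
matrices, even if all stages are chosen adaptively and Galerkin equations are
solved exactly and free of charge. The augmented and parallel BUG integrators
attain it when their nodes are graded by powers of the step size. If the nodes
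do not depend on the step size, the optimal count is $(\frac12+o(1))p^2$. The
lower bounds use right-hand sides that are only Lipschitz continuous.
\end{abstract}

\section{Introduction}

Dynamical low-rank approximation \cite{KL} replaces the solution of a large
matrix differential equation
\begin{equation}\label{eq:ode}
 \dot\bA(t)=\bF(t,\bA(t)),\qquad \bA(t)\in\R^{m\times n},\quad 0\le t\le T,
\end{equation}
by matrices $\bY=\bU\bS\bV^\top$ of rank $r\ll m,n$. Its integrators avoid
forming $\bF(t,\bY)$. They work with the products $\bF(t,\bY)\bV$ and
$\bF(t,\bY)^\top\bU$, which determine the tangential part $\bP(\bY)\bF(t,\bY)$,
where
\[
 \bP(\bY)\bZ=\bZ-(\bI-\bU\bU^\top)\bZ(\bI-\bV\bV^\top).
\]
An integrator has robust order $p$ if its error is $O(h^p+\eps)$ with constants
that do not involve small singular values. Here $h$ is the step size and $\eps$
bounds the remaining, normal part of $\bF$.

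Basis-update \& Galerkin (BUG) integrators of robust order one were introduced in
\cite{CL,CKL1,CKL2}, and order two was reached in \cite{CEKL,Ku}. Hauck, Kusch
and Schotth\"ofer \cite{HKS} proposed augmented and parallel BUG integrators of
arbitrary order. In their construction an explicit Runge--Kutta method serves
only to generate bases, and the reduced equations may be integrated by any
method. They state an order $p$ bound whose constants involve the Lipschitz
constant and bound of $\bF$ and derivatives of the exact solution, but no higher
derivatives of $\bF$. They also point out that many other basis constructions
are possible, and they observe that an accurate Galerkin solve can raise the
order. This leads to our question: if the Galerkin equations are solved exactly
and the bases are built in the best possible way, how many products with the
large right-hand side does such a bound require?

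Earlier work gives sufficient conditions for high order. The analysis of
projected Runge--Kutta methods in \cite{KV} ties the robust order to the accuracy
of the stages. The bound of \cite{NR} covers every tableau, with a separate term
for truncation errors. Deferred correction gives every order with about $p^2$
substeps \cite{LJC}. Closest to our setting, Zhang and Hu \cite{ZH} and Zhang
\cite{Z} assume a Lipschitz right-hand side and smooth local solutions, derive
sufficient conditions on the tableau, and give methods of order up to four. A
counterexample for one particular integrator is given in \cite{Z2}. Butcher's
barriers, such as $s\ge p+3$ stages for $p\ge8$, concern constant tableaux
\cite[Section~II.5]{HNW}. We know of no superlinear lower bound that covers
adaptive constructions or exact Galerkin solves.

Under the assumptions of \cite{HKS}, made precise in Assumptions~\ref{as} below,
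we obtain the following.
\begin{itemize}
\item[(i)] Every deterministic one-step method based on thin products needs
$(\frac14-o(1))p^2$ stages for robust order $p$. Stage times, stage values and
test matrices may be chosen adaptively, their ranks may exceed $r$, and Galerkin
solves are not counted.
\item[(ii)] Both integrators of \cite{HKS} have robust order $p$ with fewer than
$\frac14p^2+\frac52p$ stages, for an explicit tableau whose nodes depend on $h$.
So the constant $\frac14$ is sharp.
\item[(iii)] For nodes that do not depend on $h$, the sharp constant is
$\frac12$. In particular, the bound of \cite[Theorem~1]{HKS} does not hold, with
the stated dependence of its constants, for every tableau of classical order $p$.
\end{itemize}
The quadratic cost has two causes that act together: the limited regularity of
$\bF$, and a normal component that thin products cannot see. If $\eps=0$, or if
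full evaluations of $\bF$ are allowed, then $p$ stages give a first step with
error $O(h^{p+1})$, see Remark~\ref{re:eps0}.

Section~\ref{sec:recap} recalls the integrators of \cite{HKS}.
Section~\ref{sec:results} presents the graded constructor and states both
bounds. The upper bound is proved in Section~\ref{sec:upper}. The lower bound is
reduced to a statement about polynomials in Section~\ref{sec:adversary}, and that
statement is proved in Section~\ref{sec:count}.

\section{Runge--Kutta bases for BUG integrators}\label{sec:recap}

We describe a step from $\bY_k=\bU_k\bS_k\bV_k^\top$ and measure time from the
beginning of the step. Let $\|\cdot\|$ be the Frobenius norm and $\trunc{\bZ}$ a
best approximation of $\bZ$ of rank at most $r$. For explicit coefficients
$a_{ji}$ and stage times $\tau_j=c_jh$, the basis constructor of \cite{HKS}
computes
\begin{equation}\label{eq:stages}
 \bY_{(j)}=\bU_{(j)}\bS_{(j)}\bV_{(j)}^\top
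   =\trunc{\bY_k+h\textstyle\sum_{i<j}a_{ji}\bar\bZ_i},\qquad
 \bF_{(j)}=\bF(\tau_j,\bY_{(j)}),\qquad
 \bar\bZ_j=\bP(\bY_{(j)})\bF_{(j)} .
\end{equation}
After $s$ stages it returns orthonormal bases of two column spans,
\[
 \widehat\bU=\orth[\bU_k,\bF_{(1)}\bV_{(1)},\dots,\bF_{(s)}\bV_{(s)}],\qquad
 \widehat\bV=\orth[\bV_k,\bF_{(1)}^\top\bU_{(1)},\dots,\bF_{(s)}^\top\bU_{(s)}].
\]
For both integrators, $s$ denotes the number of stages that are evaluated. If a
stage has rank less than $r$, its factors are completed to $r$ columns inside the
spans built so far. Put $\Pi_U=\widehat\bU\widehat\bU^\top$ and
$\Pi_V=\widehat\bV\widehat\bV^\top$. Truncation enlarges neither the column space
nor the row space, so induction gives \cite[Lemma~1]{HKS}
\begin{equation}\label{eq:span}
 \Pi_U\bY_k\Pi_V=\bY_k,\qquad \Pi_U\bar\bZ_j\Pi_V=\bar\bZ_j\quad(j\le s).
\end{equation}
Written for $m\times n$ matrices, the $S$-, $K$- and $L$-steps are
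\begin{equation}\label{eq:SKL}
 \dot\bY_S=\Pi_U\bF(t,\bY_S)\Pi_V,\qquad
 \dot\bY_K=\bF(t,\bY_K)\Pi_V,\qquad
 \dot\bY_L=\Pi_U\bF(t,\bY_L),
\end{equation}
each with initial value $\bY_k$. The new value is
$\bY_{k+1}=\trunc{\widehat\bY}$, where
\begin{equation}\label{eq:out}
 \widehat\bY=\begin{cases}
  \bY_S(h)&\text{(augmented integrator)},\\
  \bY_S(h)+(\bI-\Pi_U)\bY_K(h)+\bY_L(h)(\bI-\Pi_V)&\text{(parallel integrator)}.
 \end{cases}
\end{equation}
As in the analysis of \cite{HKS}, the equations \eqref{eq:SKL} are solved
exactly.

\section{Optimal stage counts}\label{sec:results}

\begin{assumptions}\label{as}
For $0\le t\le T$ the following hold.
\begin{enumerate}[label=A\arabic*]
\item $\bF$ is continuous, and Lipschitz continuous in its second argument with
constant $L$.
\item $\|\bF(t,\bZ)\|\le B$ for all $\bZ$.
\item $\|(\bI-\bP(\bY))\bF(t,\bY)\|\le\eps$ for all $\bY$ of rank $r$.
\item $\bY_0$ has rank $r$ and $\|\bY_0-\bA(0)\|\le\delta$.
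\item The exact solution is of class $C^{p+1}$, and $\|\bA^{(i)}(t)\|\le D$ for
$1\le i\le p+1$.
\end{enumerate}
\end{assumptions}

Conditions A1--A4 are those of \cite{HKS}, and A5 quantifies the smoothness of
the solution that enters their constants. By continuity, A3 also holds at
matrices of lower rank, if $\bP$ is formed from any factors with $r$ orthonormal
columns.

\subsection{A graded basis constructor}

Let $p\ge2$ and $0<h\le1$. Put $J=\lceil p^2/4\rceil+2p-4$ and $\tau_1=0$. For
$2\le j\le J+1$ define
\begin{equation}\label{eq:nodes}
 x_j=\min\{p,\,2\sqrt{j+7}-4\},\qquad q_j=\lceil x_j\rceil-1,\qquad
 \tau_j=\frac{j-1}{J}\,h^{p/x_j}.
\end{equation}
Then $2=x_2<\dots<x_{J+1}=p$, $\tau_{J+1}=h$ and $q_j\le j-1$. Let $\pi_j(t)$ be
the matrix polynomial of degree at most $q_j$ with
\[
 \pi_j(0)=\bY_k,\qquad \dot\pi_j(\tau_i)=\bar\bZ_i\quad(j-q_j\le i<j).
\]
The stages are $\bY_{(1)}=\bY_k$ and $\bY_{(j)}=\trunc{\pi_j(\tau_j)}$ for
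$2\le j\le J$. The parallel integrator stops here. The augmented integrator adds
the stages $\trunc{\pi_{J+1}(\tau)}$ at the $\lceil p/2\rceil$ Gauss nodes $\tau$
of $[0,h]$.

This is an instance of \eqref{eq:stages} with coefficients that depend on $h$.
Beginning with tiny steps of low order and increasing both is the familiar
starting procedure of Adams codes \cite{SG}. What matters here is the grading
\eqref{eq:nodes}.

\begin{theorem}[Robust error bound]\label{th:upper}
Under Assumptions~\ref{as}, the augmented and the parallel BUG integrator with
the graded constructor use fewer than $\frac14p^2+\frac52p$ stages per step and
satisfy
\[
 \|\bY_k-\bA(kh)\|\le C(\delta+h^p+\eps),\qquad 0<h\le1,\quad 0\le kh\le T .
\]
The constant $C$ depends only on $p$, $L$, $D$ and $T$.
\end{theorem}

\subsection{A lower bound for all constructors}

\begin{definition}\label{def:method}
An \emph{$s$-stage low-rank method} is a deterministic procedure that computes
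$\bY_1$ from $h$ and $\bY_0$ and learns about $\bF$ only through two kinds of
calls.
\begin{itemize}
\item In a \emph{stage} it chooses $t\in[0,T]$ and matrices $\bY,\bU,\bV$, and
receives $\bF(t,\bY)\bV$ and $\bF(t,\bY)^\top\bU$. There are at most $s$ stages.
\item In a \emph{Galerkin call} it chooses $\bU,\bV$ and receives the entire
function $(t,\bS)\mapsto\bU^\top\bF(t,\bU\bS\bV^\top)\bV$.
\end{itemize}
Every choice may depend on $h$ and on all previous answers. The number of
Galerkin calls, the numbers of columns of $\bU$ and $\bV$, and the ranks of $\bY$
and $\bY_1$ are bounded by some number that may depend on $h$ and $r$, but not on
$m$, $n$ or the problem. The method has \emph{fixed nodes} if its stage times are
$c_1h,\dots,c_sh$ with constants $c_j$.
\end{definition}

This class contains the augmented integrator with any tableau, its low-storage
variants, and constructors whose stage values come from intermediate Galerkin
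solves. It contains the parallel integrator if the $K$- and $L$-steps are
integrated explicitly and their evaluations are counted.

\begin{theorem}[Stage barrier]\label{th:lower}
For every $\theta>0$ there is $p_0$ such that the following holds for $p\ge p_0$,
$r\ge1$ and $T=1$. Suppose that an $s$-stage low-rank method satisfies
\begin{equation}\label{eq:weak}
 \|\bY_1-\bA(h)\|\le C(h^p+\eps),\qquad 0<h\le h_0,
\end{equation}
for all problems that fulfill Assumptions~\ref{as} with $\delta=0$, where $C$ and
$h_0$ depend on the problem only through $L$, $B$ and $D$. Then
\[
 s\ge\bigl(\tfrac14-\theta\bigr)p^2,\qquad\text{and}\qquad
 s\ge\bigl(\tfrac12-\theta\bigr)p^2\quad\text{if the nodes are fixed.}
\]
The same conclusions hold for the parallel integrator \eqref{eq:out} with exact
substeps and $s$ stages \eqref{eq:stages}, whose coefficients may depend on $h$.
\end{theorem}

Condition \eqref{eq:weak} is just the global error bound after one step. The
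exact solutions in the proof are polynomials with bounded coefficients, so
bounding more derivatives in A5 would not change the result.

\begin{remark}[Constant tableaux]
For even $p$, Gragg's extrapolated midpoint rule is an explicit Runge--Kutta
method of classical order $p$ with $p^2/4+1$ stages
\cite[Section~II.9]{HNW}. Its nodes are fixed. For large $p$,
Theorem~\ref{th:lower} therefore shows that neither integrator built on it
satisfies \cite[Theorem~1]{HKS} with constants of the stated kind. The constant
$\frac12$ is attained, see Remark~\ref{re:picard}.
\end{remark}

\section{Robust error bound for the graded constructor}\label{sec:upper}

In this section constants depend only on $p$, $L$ and $D$. The grading is chosen
so that the following inequality holds.

\begin{lemma}\label{le:grading}
For $2\le j\le J+1$ and $q=q_j$ we have
$\tau_j^{\,q}\le C\prod_{i=1}^{q-1}\tau_{j-i}$.
\end{lemma}

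\begin{proof}
Comparing powers of $h$, we need $\sum_{i=1}^{q-1}(x_j/x_{j-i}-1)\le1$. Put
$\xi=2\sqrt{j+7}-4$, so that $q<x_j\le\xi$. If $\xi\le3$, the sum has at most one
term, and this term is at most $\frac12$. Let $\xi>3$. For $1\le i<q$ we have
$(x_{j-i}+4)^2=(\xi+4)^2-4i\ge(\xi+2)^2$, hence $x_{j-i}\ge\xi-2$ and
\[
 \frac{\xi}{x_{j-i}}-1=\frac{4i}{(\xi+x_{j-i}+8)\,x_{j-i}}
 \le\frac{2i}{(\xi+3)(\xi-2)} .
\]
The sum is therefore at most $\xi(\xi-1)/(\xi^2+\xi-6)\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
The number of stages is at most $J+\lceil p/2\rceil<\frac14p^2+\frac52p$.
Consider one step, with time measured from its beginning. Let $\widehat\bA$ solve
\eqref{eq:ode} with $\widehat\bA(0)=\bY_k$, and put $e=\|\bY_k-\bA(0)\|$ and
$\zeta=h^p+\eps+e$. By Gronwall's inequality,
\begin{equation}\label{eq:flow}
 \|\widehat\bA(t)-\bA(t)\|\le \mathrm e^{Lt}e,\qquad
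 \bigl\|\tfrac{d}{dt}(\widehat\bA-\bA)(t)\bigr\|\le Ce .
\end{equation}

(a) \emph{Truncation.} Let $d(t)$ be the distance of $\widehat\bA(t)$ from the
matrices of rank at most $r$. If $d(t)>0$, then $\bX=\trunc{\widehat\bA(t)}$ has
rank exactly $r$. Comparison with a curve of rank $r$ through $\bX$ with velocity
$\bP(\bX)\bF(t,\bX)$ bounds the upper right derivative of $d$ by $Ld+\eps$. Thus
$d(t)\le Ct\eps$, and for every $\bZ$
\begin{equation}\label{eq:trunc}
 \|\trunc{\bZ}-\widehat\bA(t)\|\le2\|\bZ-\widehat\bA(t)\|+Ct\eps .
\end{equation}

(b) \emph{Stages.} Let $E_j=\|\bar\bZ_j-\dot\bA(\tau_j)\|$. By A1, A3 and
\eqref{eq:flow},
\begin{equation}\label{eq:Ej}
 E_j\le\eps+L\|\bY_{(j)}-\widehat\bA(\tau_j)\|+Ce .
\end{equation}
The nodes satisfy $|\tau_i-\tau_l|\ge\max\{\tau_i,\tau_l\}/J$ for $i\ne l$. With
$q=q_j$, the Lagrange polynomials of $\tau_{j-q},\dots,\tau_{j-1}$ are therefore
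bounded on $[0,\tau_j]$ by $C\tau_j^{q-1}/\prod_{i=1}^{q-1}\tau_{j-i}$. The
interpolation error of $\dot\bA$ there is $O(\tau_j^q)$. Integration,
\eqref{eq:flow} and Lemma~\ref{le:grading} give
\begin{equation}\label{eq:pred}
 \max_{0\le t\le\tau_j}\|\pi_j(t)-\widehat\bA(t)\|
 \le C\Bigl(\tau_j^{q+1}+\tau_je+\max_{i<j}E_i\Bigr).
\end{equation}
Since $q+1\ge x_j$, we have $\tau_j^{q+1}\le h^p$. Induction with
\eqref{eq:trunc}--\eqref{eq:pred} shows $E_j\le C\zeta$ for all stages, including
the Gauss stages, and $\|\pi_{J+1}(t)-\widehat\bA(t)\|\le C\zeta$ on $[0,h]$. By
\eqref{eq:span}, the residual $\mathbf R=\widehat\bA-\Pi_U\widehat\bA\Pi_V$
satisfies $\|\mathbf R(t)\|\le C\zeta$ on the whole step, for both integrators.

(c) \emph{Reduced equations.} Each equation in \eqref{eq:SKL} has the form
$\dot\bY=\Pi\bF(t,\bY)$ with an orthogonal projector $\Pi$ on $\R^{m\times n}$,
and $\|\widehat\bA-\Pi\widehat\bA\|\le\|\mathbf R\|$. Gronwall's inequality gives
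\begin{equation}\label{eq:gal}
 \|\bY(h)-\Pi\widehat\bA(h)\|\le Lh\,\mathrm e^{Lh}\max_t\|\mathbf R(t)\|
 \le Ch\zeta .
\end{equation}
For the augmented integrator, the Gauss rule applied to the last
$\lceil p/2\rceil$ increments $\bar\bZ_j$ approximates $\widehat\bA(h)-\bY_k$ up
to $Ch\zeta$. So $\|\mathbf R(h)\|\le Ch\zeta$, and \eqref{eq:gal} yields
$\|\widehat\bY-\widehat\bA(h)\|\le Ch\zeta$.

For the parallel integrator, \eqref{eq:gal} controls all of
$\widehat\bY-\widehat\bA(h)$ except the block
$(\bI-\Pi_U)\widehat\bA(h)(\bI-\Pi_V)$. The matrix
$\bX(t)=\trunc{\pi_{J+1}(t)}$ is within $C\zeta$ of $\widehat\bA(t)$ and has
factors in the ranges of $\Pi_U$ and $\Pi_V$. By A1 and A3,
$\|(\bI-\Pi_U)\bF(t,\widehat\bA(t))(\bI-\Pi_V)\|\le\eps+C\zeta$. Integration
bounds the missing block by $Ch\zeta$.

In both cases \eqref{eq:flow} and \eqref{eq:trunc} show that the error after the
step is at most $(1+Ch)e+Ch(h^p+\eps)$. Summation over the steps concludes the
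proof.
\end{proof}

\begin{remark}[Fixed nodes]\label{re:picard}
The classical Picard sweeps of increasing degree need $1+p(p-1)/2$ stages. For
$q=1,\dots,p-1$, sweep $q$ has the stage times $h/q,2h/q,\dots,h$ and integrates
the interpolant of the increments at time $0$ and in sweep $q-1$. Its weights are
$O(h)$, so the argument in (b) gives $E_j\le C(h^{q+1}+\eps+e)$ in sweep $q$.
Integrating the interpolant of the last sweep shows $\|\mathbf R(t)\|\le Ch\zeta$
on $[0,h]$. Part (c) then gives the error bound of Theorem~\ref{th:upper}.
\end{remark}

\begin{remark}[The role of the normal component]\label{re:eps0}
Let $\eps=\delta=0$. Take $\tau_1=0$, $\tau_j=\frac{j-1}{p}h^{2^{p-j}}$ for
$2\le j\le p$, and $\tau_{p+1}=h$, and let $\pi_j$ use all previous stages. Then
$E_1=0$. For $2\le i<j$ the weight of $\bar\bZ_i$ in $\pi_j(\tau_j)$ is
$O\bigl(\tau_j^{j-1}/(\tau_i^{i-1}\tau_{i+1}\cdots\tau_{j-1})\bigr)$, and
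$\tau_i=O(\tau_{i+1}\cdots\tau_j)$. Induction gives
$\pi_j(\tau_j)-\bA(\tau_j)=O(\tau_j^j)$ and $E_j=O(\tau_j^j)$. Thus $p$ stages
yield a first step with error $O(h^{p+1})$. Without projections and truncations,
the same argument applies to full evaluations of $\bF$ for any $\eps$.
\end{remark}

\section{A hard problem for a given method}\label{sec:adversary}

We construct $\bF$ while the method runs, in the manner of the resisting oracles
of Nemirovsky and Yudin \cite{NY}. A stage at distance $d$ from the solution
receives the correct velocity, polluted by a term of size $d$ in a new direction.
A hidden normal component keeps this distance above $\eps t$. For a polynomial
$g$, let $|g|$ denote the Euclidean norm of its coefficients.

\begin{proposition}\label{pr:adv}
Let $s<p^2$, $0<h\le1$ and $\eps=h^p$. For each method in
Theorem~\ref{th:lower} there is a problem that fulfills Assumptions~\ref{as},
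with $\delta=0$ and with $L,B,D$ depending only on $p$, for which the following
holds. If $t_1,\dots,t_s$ are the stage times, there are $t_{s+1}\in[h/2,h]$ and
$d_1,\dots,d_{s+1}\in[0,1]$ such that
\begin{equation}\label{eq:err}
 \|\bY_1-\bA(h)\|\ge\tfrac12h\,d_{s+1},
\end{equation}
and, for all $j\le s+1$ and all real polynomials $g$ of degree at most $2p$ with
$g(0)=0$,
\begin{equation}\label{eq:H}
 d_j\ge h^pt_j,\qquad
 \Bigl|\int_0^{t_j}g\Bigr|\le C_p\,d_j
 \Bigl(|g|+\sum_{i<j,\ t_i>0}\frac{|g(t_i)|}{d_i}\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
We may assume that exactly $s$ stages are used. Constants depend only on $p$.

(a) \emph{The problem.} Let $H$ be a Euclidean space with orthonormal basis
$u_0,u_*,e_0,\dots,e_{2p},f_1,\dots,f_s$, and let $m=n$ be large. The problem
depends on an isometry $\bO:H\to\R^m$ and on unit vectors $v_0,v_*\in\R^n$. Put
\[
 \gamma(t)=u_0+\sum_{k=0}^{2p}\frac{t^{k+1}}{k+1}\,e_k,\qquad
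 \widetilde\bA(t)=\gamma(t)v_0^\top+\eps t\,u_*v_*^\top .
\]
For points $z=(t,\bX)$ and $z'=(t',\bX')$, where $\bX$ and $\bX'$ have $n$
columns in $H$, let
\[
 d(z)=\min\{1,\|\bX-\widetilde\bA(t)\|\},\qquad
 \Delta(z,z')=|t-t'|+\|(\bX-\widetilde\bA(t))-(\bX'-\widetilde\bA(t'))\| .
\]
Given points $z_j=(t_j,\bX_j)$, to be determined in (b), define
\[
 d_j=d(z_j),\qquad
 \varrho_j=\min\bigl\{d_j,\ \min_{i<j}\Delta(z_i,z_j)\bigr\},\qquad
 \chi_j(z)=\bigl(\varrho_j-\Delta(z,z_j)\bigr)_+ .
\]
Then $\chi_j(z_j)=\varrho_j$, $\chi_j(z_i)=0$ for $i<j$, and $0\le\chi_j\le d$.
Finally set
\[
 w(z)=\dot\gamma(t)+d(z)u_0+\sum_{j=1}^s\chi_j(z)f_j,\qquad
 \bF(t,\bY)=\bO\,w(t,\bO^\top\bY)\,
 \frac{u_0^\top\bO^\top\bY}{\max\{1,\|u_0^\top\bO^\top\bY\|\}}
 +\eps\,\bO u_*v_*^\top .
\]
This function is bounded and Lipschitz continuous in $(t,\bY)$. The rows of its
first term lie in the row space of $\bY$, so A3 holds for every rank. Let $\bE$
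have rank $r-1$, with $\bO^\top\bE=0$ and $\bE v_0=0$. Then
$\bA(t)=\bO\widetilde\bA(t)+\bE$ is the solution with initial value
$\bY_0=\bO u_0v_0^\top+\bE$, and A5 holds.

(b) \emph{Answering the calls.} Fix $\bO u_0$, $v_0$ and $\bE$ at the start, and
put $\cK_0=\operatorname{span}\{u_0\}$. After $j$ stages, $z_1,\dots,z_j$ are
known and $\bO$ is fixed on
\[
 \cK_j=\operatorname{span}\{u_0,w(z_1),\dots,w(z_j)\}.
\]
This space is orthogonal to $u_*$ and to $f_{j+1},\dots,f_s$. Whenever we extend
$\bO$ to a new orthogonal direction, we choose its image orthogonal to the columns
of $\bE$ and of all matrices $\bY$ and $\bU$ submitted so far. At the end we treat
the output $\bY_1$ as submitted, extend $\bO$ to $H$, and choose $v_*$ orthogonal
to the columns of all submitted $\bV$. All this is possible if $m$ and $n$ are
large enough.

With this rule, a column $y$ submitted after $j$ stages satisfies
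$\bO^\top y\in\cK_j$, and $\bO^\top y$ is known at once. On matrices with columns
in $\cK_j$, the functions $d$ and $\Delta$ do not depend on $v_*$. If the next
call is a stage at $(t,\bY)$, we put $z_{j+1}=(t,\bO^\top\bY)$. The later
functions $\chi_i$ vanish at this point, so $w(z_{j+1})$ is determined. After
extending $\bO$ to $\cK_{j+1}$ we can return both products, to which the term
$\eps\bO u_*v_*^\top$ does not contribute. If the next call is a Galerkin call,
then $\bU^\top\bO$ annihilates $u_*$ and $f_{j+1},\dots,f_s$, so its answer is
already determined. Hence all answers agree with the final $\bF$.

(c) \emph{The error.} For a method as in Definition~\ref{def:method}, put
$z_{s+1}=(h,\bO^\top\bY_1)$ and $d_{s+1}=d(z_{s+1})$. Then
$\|\bY_1-\bA(h)\|\ge d_{s+1}$.

For the parallel integrator we apply (b) only to its $s$ stages, which fixes the
problem. By induction, $\widehat\bV$ spans $v_0$ and the rows of $\bE$, and the
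columns of $\bO^\top\widehat\bU$ lie in $\cK_s$. The solutions of \eqref{eq:SKL}
and $\widehat\bY$ have the form $yv_0^\top+\bE$, so $\bY_1=\widehat\bY$. The entry
$u_0^\top\bO^\top\bY v_0$ equals $1$ for $\bY=\bA(h)$. For $\bY=\bY_1$ it is the
same as for $\bY_S(h)$, and by the $S$-equation it equals
\[
 1+\int_0^h d\bigl(t,\bO^\top\bY_S(t)\bigr)\,dt .
\]
So \eqref{eq:err} holds with $d_{s+1}=d(z_{s+1})$ for a point
$z_{s+1}=(t,\bO^\top\bY_S(t))$ with $t\in[h/2,h]$.

In both cases $z_j=(t_j,\bX_j)$ has the columns of $\bX_j$ in $\cK_{j-1}$, for all
$j\le s+1$. Since $u_*\perp\cK_{j-1}$, this gives $d_j\ge\eps t_j$.

(d) \emph{The integral inequality.} Fix $j$ and $g=\sum g_kt^k$, and let $\Gamma$
be the bracket in \eqref{eq:H}. Starting from $\psi_0=\sum g_ke_k$, we construct
vectors $\psi_i=\psi_{i-1}+\omega_if_i$ for $i<j$ with $\psi_i\perp\cK_i$ and
$\|\psi_i\|\le C\Gamma$. If $\varrho_i=d_i$, then $\chi_l(z_i)\le d_i$ for all $l$
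gives
\[
 |\langle\psi_{i-1},w(z_i)\rangle|\le|g(t_i)|+C\Gamma d_i\le C\Gamma\varrho_i .
\]
Otherwise $\varrho_i=\Delta(z_l,z_i)$ for some $l<i$, and
\[
 |\langle\psi_{i-1},w(z_i)\rangle|=|\langle\psi_{i-1},w(z_i)-w(z_l)\rangle|
 \le C\Gamma\varrho_i .
\]
We have $\langle f_i,w(z_i)\rangle=\varrho_i$ and $f_i\perp\cK_{i-1}$, so a
suitable $\omega_i$ with $|\omega_i|\le C\Gamma$ exists. Finally,
$\psi_{j-1}^\top(\widetilde\bA(t_j)-\bX_j)v_0=\int_0^{t_j}g$. Together with the
trivial bound $|\int_0^{t_j}g|\le C|g|$, this proves \eqref{eq:H}.
\end{proof}

\section{Counting the stages}\label{sec:count}

Think of $g$ as a possible change of the velocity of the solution. Stage $j$
detects $g$ only if $|g(t_j)|$ exceeds $d_j$, and \eqref{eq:H} says that $d_j$ is
at least the integral of every $g$ that has not been detected before. So a stage
at time $h^\alpha$ should reduce the volume of the undetected polynomials by a
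factor of no more than $h^{-\alpha}$. This can fail when the integral cancels, as
it does at the endpoint of a Gauss rule. The main task is to show that
cancellation is negligible on average.

\subsection{Exponents and norms}

Fix an integer $K\ge2$ and put
\[
 \eta=1/K,\qquad W=6(K+1),\qquad M=\lceil p^{1/3}\rceil .
\]
Let $p$ be large in terms of $K$, let $s<p^2$, and suppose that \eqref{eq:weak}
holds. We apply Proposition~\ref{pr:adv} along a sequence $h\to0$, with $p$ fixed.
For a quantity $x=x(h)$ write $\ord x=\lim\log|x|/\log h$, with $\ord0=\infty$,
and write $x\lesssim y$ for $x\le h^{-o(1)}y$. We pass to subsequences, finitely
many times in each argument, so that these limits exist and discrete data such as
orderings and index sets are constant. Put
\[
 \alpha_j=\ord t_j\in[0,\infty],\qquad \lambda_j=\ord d_j\le p+\alpha_j .
\]
By \eqref{eq:weak} and \eqref{eq:err}, $\alpha_{s+1}=1$ and
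$\lambda_{s+1}\ge p-1$. We shall prove the following estimate.

\begin{proposition}\label{pr:count}
There is $C_K$, depending only on $K$, such that for all $\alpha\in[1,K]$
\[
 \sum_{j\le s,\ \alpha_j\le\alpha}\alpha_j+5\eta s\ \ge\
 \frac{p^2}{2}\Bigl(1-\frac1\alpha\Bigr)-C_K\,p^{5/3}.
\]
\end{proposition}

We use standard equivalences for a polynomial $f=\sum f_kt^k=c\prod_z(t-z)$ on an
interval $I$, with constants that depend only on the degree:
\begin{equation}\label{eq:poly}
 \sup_I|f|\asymp|c|\prod_z\bigl(|I|+\operatorname{dist}(z,I)\bigr)
 \asymp\frac1{|I|}\int_I|f|,\qquad
 \sup_{[0,\tau]}|f|\asymp\max_k|f_k|\tau^k .
\end{equation}
In particular, the supremum is multiplicative up to constants. On every interval
$I\subset[0,1]$ whose length and right endpoint have exponent $b$, it has the same
exponent
\[
 \ord_bf=\ord c+\sum_z\min\{b,\ord z\}.
\]

Fix $\alpha\in[1,K]$ and call $j\le s+1$ \emph{relevant} if
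$\alpha_j\le\alpha$. The polynomial
\[
 \beta(t)=t\prod_{b'\in\{0,\,\eta/M,\,2\eta/M,\,\dots,\,K\}}(t+h^{b'})^M
\]
holds $M$ spare roots near every scale. Its degree is $1+M(K^2M+1)\le p$. On the
real polynomials $\phi=\sum_{k=0}^p\phi_kt^k$ we define Euclidean norms
\[
 \|\phi\|_j^2=\sum_{k=0}^p\max\{1,h^{k\alpha-p}\}^2\phi_k^2
 +\sum_{i\le j\ \text{relevant}}\Bigl(\frac{(\beta\phi)(t_i)}{d_i}\Bigr)^2,
\]
with Gram matrices $\bG_j$. If $\|\phi\|_0\lesssim1$, then $|\phi|\lesssim h^p$ on
$[0,h^\alpha]$. Hence $|(\beta\phi)(t_i)|\lesssim h^pt_i\le d_i$ for all $i$ that
are not relevant. By \eqref{eq:H}, for $g$ of degree at most $2p$,
\begin{equation}\label{eq:adm}
 \|\phi\|_{j-1}\lesssim1,\quad |g(t)|\lesssim|(\beta\phi)(t)|
 \ \text{uniformly on }[0,1]
 \quad\Longrightarrow\quad
 \Bigl|\int_0^{t_i}g\Bigr|\lesssim d_i\quad(i\le j).
\end{equation}
For relevant $j$ define the exponents $\kappa_j\le\mu_j$ by
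\[
 \kappa_j=\ord\max_{\|\phi\|_{j-1}\le1}\ \sup_{[0,t_j]}|\beta\phi|,\qquad
 \mu_j=\ord\max_{\|\phi\|_{j-1}\le1}|(\beta\phi)(t_j)| .
\]
The matrix $\bG_j$ is a rank-one update of $\bG_{j-1}$. The determinant formula
for such updates shows that the \emph{gain} of stage $j$ is
\begin{equation}\label{eq:gain}
 -\tfrac12\ord\bigl(\det\bG_j/\det\bG_{j-1}\bigr)=(\lambda_j-\mu_j)_+ .
\end{equation}

\subsection{Cancellation needs many sign changes}

As in the classical theory of Gauss quadrature, we remove sign changes by
doubling roots.

\begin{lemma}\label{le:sign}
Let $j$ be relevant, $b=\alpha_j$ and $\|\phi\|_{j-1}\lesssim1$. Let $I$ be an
interval with endpoints in $\{0\}\cup\{t_i:i\le j,\ \alpha_i=b\}$ and
$\ord|I|=b+\rho<\infty$. Suppose that $z_1,\dots,z_q\in I$, $q\le M$, and that
$\phi(t)\prod_l(t-z_l)$ does not change sign on $I$ outside a set whose measure
has exponent greater than $b+\rho$. Then some nonzero endpoint $t_i$ of $I$
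satisfies
\[
 \lambda_i\le\ord\sup_I|\beta\phi|+b+\eta+(q+1)\rho .
\]
\end{lemma}

\begin{proof}
Choose $b'$ in the definition of $\beta$ with $b-\eta/M<b'\le b$, and put
\[
 g(t)=\beta(t)\phi(t)\,\frac{h^{b'(M-q)}\prod_l(t-z_l)}{(t+h^{b'})^M}.
\]
This is a polynomial of degree at most $2p$. Since $z_l\lesssim h^{b'}$, we have
$|g(t)|\lesssim|(\beta\phi)(t)|$ on $[0,1]$. By \eqref{eq:adm},
$|\int_Ig|\lesssim d_i$ for some nonzero endpoint $t_i$.

On the other hand, \eqref{eq:poly} and the sign condition give
$|\int_Ig|\asymp|I|\sup_I|g|$. On $I$ we have $t+h^{b'}\lesssim h^{b'}$, so
$\sup_I|g|\gtrsim h^{-qb'}|I|^q\sup_I|\beta\phi|$. The claim follows from
$q(b-b')\le\eta$.
\end{proof}

The first consequence is that cancellation never gains more than a bounded number
of orders.

\begin{lemma}\label{le:gap}
If $j$ is relevant, then $\lambda_i\le\kappa_j+W$ for all $i\le j$ with
$\alpha_i=\alpha_j$.
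\end{lemma}

\begin{proof}
Let $b=\alpha_j$. Divide the indices $i\le j$ with $\alpha_i=b$ into clusters by
the equivalence relation $\ord(t_i-t_l)>b$. Represent each cluster by a member
with maximal $\lambda_i$, and let $N(y)$ count the representatives with
$\lambda_i>y$. We claim that
\begin{equation}\label{eq:growth}
 N(y)\ge(M+1)\,N(y+K+1)\qquad\text{for }y\ge\kappa_j .
\end{equation}
Since $N(\kappa_j)\le p^2\le M^6$, six applications give $N(\kappa_j+W)=0$, as
required.

Take a polynomial that attains $\kappa_j$ and multiply it by $h^{y-\kappa_j}$.
Then replace every positive root $z$ of exponent $b$ by $-z$, unless
$\ord(z-t_i)>b$ for a representative with $\lambda_i>y$. Call the result $\phi$.
By \eqref{eq:poly}, $\ord_b(\beta\phi)=y$ and $\|\phi\|_0\lesssim1$. At nodes with
$\alpha_i=b$ and $\lambda_i\le y$ we have
$|(\beta\phi)(t_i)|\lesssim h^y\lesssim d_i$. At all other relevant nodes with
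$i<j$, the numbers $t_i-z$ and $t_i+z$ have equal exponents for each replaced
root. Hence $\|\phi\|_{j-1}\lesssim1$.

The point $0$ and the representatives with $\lambda_i>y+K+1$ cut out $N(y+K+1)$
consecutive intervals, whose lengths have exponent $b$. Suppose that one of them
has in its interior at most $M$ representatives with $\lambda_i>y$. For some
$c>0$, all roots of $\phi$ in this interval lie within $h^{b+c}$ of these
representatives or of the endpoints. So Lemma~\ref{le:sign} applies with
$\rho=0$, where the $z_l$ are those representatives across which the sign changes.
It gives $\lambda_i\le y+b+\eta\le y+K+1$ at a nonzero endpoint. This
contradiction proves \eqref{eq:growth}.
\end{proof}

Call a relevant stage $j\le s$ \emph{exceptional} if its gain exceeds
$\alpha_j+4\eta$.

\begin{lemma}\label{le:exc}
The gains of the exceptional stages sum to at most $\eta s$.
\end{lemma}

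\begin{proof}
Let $Q=4WK+1$, and let $R\ge2$ be a constant, depending only on $K$, that is fixed
below. Put $\rho_l=\eta R^{\,l-Q}$ for $0\le l\le Q$. Since $p$ is large, we may
assume $\eta/\rho_0=R^Q\le M$.

(a) \emph{A polynomial for each exceptional stage.} Let $j$ be exceptional and
$b=\alpha_j$. By Lemma~\ref{le:gap},
\begin{equation}\label{eq:window}
 \kappa_j\le\mu_j<\lambda_j\le\kappa_j+W .
\end{equation}
The form $\|\cdot\|_{j-1}^2$ is a sum of squares of linear functionals. Select
$p+1$ of them with maximal absolute determinant, and consider the dual basis of
polynomials. By Cramer's rule these polynomials have norm $O(1)$. Every element of
the unit ball is a combination of them with coefficients of modulus at most one.
So one of them, denoted by $\phi^j$, satisfies $\ord(\beta\phi^j)(t_j)=\mu_j$.

The polynomial $\phi^j$ is annihilated by $p$ selected functionals. If $q$ of them
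are point evaluations, then $\phi^j$ has at most $q+1$ nonzero coefficients. By
Descartes' rule of signs, its positive roots are exactly these $q$ nodes, and they
are simple. For each such node $t_i$, another member $\phi$ of the dual basis has
$(\beta\phi)(t_i)=d_i$. If $\alpha_i=b$, this and Lemma~\ref{le:gap} give
\begin{equation}\label{eq:roots}
 \kappa_j\le\lambda_i\le\kappa_j+W .
\end{equation}

For $\rho>0$ let $n_j(\rho)$ count the positive roots $z$ of $\phi^j$ with
$\ord(t_j-z)\ge b+\rho$. Factoring $\beta\phi^j$ shows that
\[
 \int_0^\infty n_j(\rho)\,d\rho\le\mu_j-\ord_b(\beta\phi^j)\le\mu_j-\kappa_j\le W .
\]
The function $n_j$ is nonincreasing. If $\rho\,n_j(\rho)>\eta$ for some
$\rho\in[\rho_l,\rho_{l+1}]$, its integral over $[\rho_l/2,\rho_{l+1}]$ exceeds
$\eta/2$. Almost every point lies in at most two of these intervals, so this
happens for at most $4WK$ values of $l$. Hence there is $l<Q$ with
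\begin{equation}\label{eq:quiet}
 \rho\,n_j(\rho)\le\eta\qquad\text{for all }\rho\in[\rho_l,\rho_{l+1}].
\end{equation}
We assign to $j$ the \emph{type} $(b,y,l)$, where $y\in\eta\mathbb Z$ satisfies
$y-\eta<\mu_j\le y$. Then $\lambda_j>y+b+3\eta$. Let $s_{b,y}$ be the number of
stages $i\le s$ with $\alpha_i=b$ and $|\lambda_i-y|\le W+1$. By
\eqref{eq:window} and \eqref{eq:roots}, every positive root of $\phi^j$ of
exponent $b$ is the time of such a stage. Moreover,
\begin{equation}\label{eq:sby}
 \sum_{b,y}s_{b,y}\le(2W+3)Ks .
\end{equation}

(b) \emph{Each type has few groups.} Divide the exceptional stages of type
$(b,y,l)$ into groups by the equivalence relation
$\ord(t_i-t_j)>b+\rho_{l+1}$. Choose one stage from each group. Their times and
the point $0$ cut out as many consecutive intervals as there are groups.

Let $I$ be one of them, with $\ord|I|=b+\rho$, so that
$0\le\rho\le\rho_{l+1}\le\eta$. Let $j$ be the largest index among its nonzero
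endpoints, and let $q$ count the roots of $\phi^j$ of exponent $b$ in its
interior. Any other roots in $I$ occur only if $0\in I$, and then lie in a set
that is negligible in the sense of Lemma~\ref{le:sign}. If $q\le M$ and
$q\rho\le\eta$, that lemma gives an endpoint with
$\lambda_i\le\mu_j+b+3\eta\le y+b+3\eta$, which is impossible.

If $\rho\ge\rho_l$, then $q\le n_j(\rho)$, and \eqref{eq:quiet} would give both
$q\rho\le\eta$ and $q\le M$. Thus $\rho<\rho_l$, and consequently
$q>\eta/\rho_l$. The intervals have disjoint interiors, so there are at most
$s_{b,y}\,\rho_l/\eta$ groups.

(c) \emph{Each group has a small gain.} Let $\mathcal G$ be a group with first
index $j_0$. The determinant ratio in \eqref{eq:gain} can only increase if earlier
rank-one updates are omitted. We omit all updates after $j_0-1$ that do not belong
to $\mathcal G$. The product of the ratios over $\mathcal G$ is then bounded by
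$\prod_k(1+\sigma_k^2)$, where $\sigma_0\ge\sigma_1\ge\cdots$ are the singular
values, with respect to $\|\cdot\|_{j_0-1}$, of
\[
 \phi\longmapsto\bigl((\beta\phi)(t_j)/d_j\bigr)_{j\in\mathcal G}.
\]
Expand $\beta\phi$ about $t_{j_0}$. The term of degree $k$ defines a map of rank at
most one. On the unit ball its values at the nodes of $\mathcal G$ are
$\lesssim h^{\kappa_{j_0}+k\rho_{l+1}}$, by \eqref{eq:poly}. By
\eqref{eq:window}, $\kappa_{j_0}\ge y-W-1$ and $\lambda_j\le y+W$ for
$j\in\mathcal G$. Therefore $\sigma_k\lesssim h^{k\rho_{l+1}-2W-1}$, and the gains
in $\mathcal G$ sum to at most
\[
 \sum_{k\ge0}(2W+1-k\rho_{l+1})_+\le(2W+2)^2/\rho_{l+1}.
\]

By (b), (c) and \eqref{eq:sby}, the total exceptional gain is at most
$Q(2W+3)^3K^2s/R$. We choose $R=Q(2W+3)^3K^3$.
\end{proof}

\subsection{Proof of the stage barrier}

\begin{proof}[Proof of Proposition~\ref{pr:count}]
The volume of the unit ball of $\|\cdot\|_0$ has exponent
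\[
 \sum_{k=0}^p(p-k\alpha)_+\le\frac{p^2}{2\alpha}+p .
\]
The index $s+1$ is relevant, so Lemma~\ref{le:gap} gives
$\kappa_{s+1}\ge p-1-W$. Put $p'=p-1-W-\deg\beta$. Since
$\beta(h)\ge h^{\deg\beta}$, the equivalences \eqref{eq:poly} show that
$|\phi_k|\lesssim\min\{1,h^{p'-k}\}$ on the unit ball of $\|\cdot\|_s$. The volume
of this ball thus has exponent at least $\sum_k(p'-k)_+\ge p'^2/2$.

By \eqref{eq:gain}, the difference of the two exponents is the sum of all gains.
By Lemma~\ref{le:exc}, this sum is at most
$\sum_{j\le s,\,\alpha_j\le\alpha}(\alpha_j+4\eta)+\eta s$. The claim follows
because $p-p'=O(p^{2/3})$ for fixed $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
There is nothing to prove if $s\ge p^2$. Otherwise, multiply the inequality of
Proposition~\ref{pr:count} by $\alpha^{-2}$ and integrate over $[1,K]$. Stage $j$
contributes at most
$\alpha_j\int_{\max\{1,\alpha_j\}}^\infty\alpha^{-2}\,d\alpha\le1$ to the first
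sum. Hence
\[
 (1+5\eta)s\ge\frac{p^2}{2}\int_1^K(\alpha^{-2}-\alpha^{-3})\,d\alpha-C_Kp^{5/3}
 =\frac{p^2}{4}(1-\eta)^2-C_Kp^{5/3}.
\]
For fixed nodes every $\alpha_j$ is $1$ or $\infty$, and the choice $\alpha=K$
gives
\[
 (1+5\eta)s\ge\frac{p^2}{2}(1-\eta)-C_Kp^{5/3}.
\]
It remains to choose first $K$ and then $p_0$ sufficiently large.
\end{proof}

\section{Summary and conclusion}

For bounded Lipschitz right-hand sides with a small normal component and a smooth
exact solution, a deterministic low-rank step of robust order $p$ requires
$(\frac14+o(1))p^2$ stages. Adaptivity, larger intermediate ranks and exact
Galerkin solves do not lower this count. The integrators of \cite{HKS} attain it
after a change of tableau. Nodes that are independent of the step size lose
asymptotically a factor of two.

These results are asymptotic. The graded constructor for the augmented integrator
uses fewer stages than the Picard sweeps only from $p=11$ on, its error constants
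depend on $p$, and we have not tested it numerically. The lower bound counts
products with the right-hand side in a single step. It does not bound the width of
a subsequently compressed basis, or the average cost of a multistep method. It
also does not apply if the error constants may depend on higher derivatives of
$\bF$, and we do not determine the optimal count in that case.

\begin{thebibliography}{99}\small
\bibitem{CEKL} G.~Ceruti, L.~Einkemmer, J.~Kusch, and C.~Lubich. A robust
second-order low-rank BUG integrator based on the midpoint rule. \emph{BIT},
64:30, 2024.
\bibitem{CKL1} G.~Ceruti, J.~Kusch, and C.~Lubich. A rank-adaptive robust
integrator for dynamical low-rank approximation. \emph{BIT}, 62:1149--1174, 2022.
\bibitem{CKL2} G.~Ceruti, J.~Kusch, and C.~Lubich. A parallel rank-adaptive
integrator for dynamical low-rank approximation. arXiv:2304.05660, 2023.
\bibitem{CL} G.~Ceruti and C.~Lubich. An unconventional robust integrator for
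dynamical low-rank approximation. \emph{BIT}, 62:23--44, 2022.
\bibitem{HNW} E.~Hairer, S.~P. N{\o}rsett, and G.~Wanner. \emph{Solving Ordinary
Differential Equations I}. Springer, second edition, 1993.
\bibitem{HKS} C.~Hauck, J.~Kusch, and S.~Schotth\"ofer. High-order robust
basis-update \& Galerkin integrators for dynamical low-rank approximation.
arXiv:2608.27749, 2026.
\bibitem{KV} E.~Kieri and B.~Vandereycken. Projection methods for dynamical
low-rank approximation of high-dimensional problems. \emph{Comput. Methods Appl.
Math.}, 19:73--92, 2019.
\bibitem{KL} O.~Koch and C.~Lubich. Dynamical low-rank approximation. \emph{SIAM
J. Matrix Anal. Appl.}, 29:434--454, 2007.
\bibitem{Ku} J.~Kusch. Second-order robust parallel integrators for dynamical
low-rank approximation. \emph{BIT}, 65:31, 2025.
\bibitem{LJC} S.~Li, Y.~Jiang, and Y.~Cheng. High-order implicit low-rank method
with spectral deferred correction for matrix differential equations.
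arXiv:2412.09400, 2024.
\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and
Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{NR} F.~Nobile and S.~Riffaud. High-order BUG dynamical low-rank
integrators based on explicit Runge--Kutta methods. \emph{J. Sci. Comput.},
107:102, 2026.
\bibitem{SG} L.~F. Shampine and M.~K. Gordon. \emph{Computer Solution of Ordinary
Differential Equations}. Freeman, 1975.
\bibitem{Z2} S.~Zhang. A counterexample to robust second-order convergence of the
Strang projector-splitting integrator. arXiv:2608.12893, 2026.
\bibitem{Z} S.~Zhang. Robust high-order BUG integrators without basis
augmentation. arXiv:2611.15175, 2026.
\bibitem{ZH} S.~Zhang and J.~Hu. Robust high-order projector-splitting
integrators. arXiv:2608.17157, 2026.
\end{thebibliography}

\end{document}
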